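\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\hat{\mathrm{E}}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\title{Deterministic Approximation Schemes for Bayesian Inference in Log-Concave Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that deterministic inference can reach any prescribed accuracy per potential in polynomial time, for linear models with log-concave potentials and arbitrary coupling matrices. Our algorithm solves a convex program modelled on the consistency conditions of expectation propagation. For a class of smooth models, which includes logistic Gaussian process classification with any bounded kernel, a second algorithm computes the evidence to small relative error in quasi-polynomial time. It follows that the volume of an $n$-dimensional polytope can be approximated deterministically within a factor $(1+\eps)^n$, in polynomial time for $O(n)$ facets and in quasi-polynomial time in general.
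\end{abstract}

\section{Introduction}\label{sec:intro}

Model comparison, hyperparameter learning and experimental design rest on integrals over high-dimensional posterior distributions. Variational methods trade these integrals for deterministic optimization problems. Seeger and Nickisch \cite{SN} showed that one of the most accurate relaxations, expectation propagation (EP), can be solved by a convergent algorithm built from point estimation primitives. However, a convergence proof does not control the distance between a relaxation and the integral it replaces, and no amount of solver time reduces that distance.

In this paper, we prove that optimization alone can make the distance small. For log-concave potentials, we give a hierarchy of convex programs, each of polynomial size, whose error per potential tends to zero uniformly over all models. We assume no sparsity, randomness, weak coupling or bounded condition number. We also show that Langevin dynamics for smooth models can be derandomized to high accuracy, however strongly the variables are correlated. To our knowledge, neither result was known. Both concern computational complexity, and the algorithms are not practical as they stand.

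The posterior studied in \cite{SN} is proportional to $N(y|Xu,\sigma^2I)\prod_i t_i(s_i)$, where $u\in\R^n$, $s=Bu$, and the $t_i$ are scalar potentials. We regard the Gaussian likelihood terms as further potentials, append the rows of $X$ to $B$, and let $q$ count all rows $b_i^T$. With $V_i=-\log t_i$,
\begin{equation}\label{eq:model}
 P(u|y)=Z^{-1}e^{-U(u)},\qquad U(u)=\sum\nolimits_{i=1}^q V_i(b_i^Tu).
\end{equation}
The $V_i$ are convex. To fix a numerical scale, we assume that a number $\Gamma\ge2$ is known such that each $V_i'$ is $\Gamma$-Lipschitz and
\begin{equation}\label{eq:scale}
 |V_i'(0)|\le\Gamma,\qquad \Gamma^{-1}\le\|b_i\|\le\Gamma,\qquad U(u)\ge U(0)+\|u\|/\Gamma-\Gamma.
\end{equation}
In particular, $q\ge n$. Only $\log\Gamma$ enters our running times, so Laplace potentials and hard constraints are covered as well.

Earlier work is reviewed in Sections~\ref{sec:ep} and~\ref{sec:det}. We present our algorithms in Section~\ref{sec:main}, apply them in Section~\ref{sec:ex}, and discuss open problems in Section~\ref{sec:disc}. Proofs are given in the Appendix.

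\section{Expectation Propagation}\label{sec:ep}

EP \cite{Minka,OW} maintains a global Gaussian with precision matrix $B^T(\diag\pi)B$, along with one tilted marginal per potential. The Gaussian accounts for the coupling, and the tilted marginals for the shape of the potentials. At a fixed point, the two descriptions of each $s_i$ have equal mean and variance. These {\em expectation consistency} conditions give excellent results in many experiments \cite{NR}, and their error vanishes in suitable large data limits \cite{DB}. On the other hand, EP can be inaccurate for polyhedral constraints \cite{CHL}. An error on a single small model becomes an error of order $n$ in $\log Z$ for a product of independent copies.

Tighter approximations have been obtained by matching more statistics \cite{OW}, or by replacing the Gaussian with its image under a polynomial map \cite{EM}. We know of no bound on the cost at which these reach a given accuracy for all models \eqref{eq:model}. For Ising models, convex hierarchies attain error $o(n)$ in subexponential time if the squared Frobenius norm of the couplings is $o(n)$ \cite{JKR}. For the filters and Fourier designs of \cite{SN}, this quantity is of order $n$.

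\section{Deterministic Integration}\label{sec:det}

Randomized algorithms approximate volumes and log-concave integrals to small relative error in polynomial time \cite{DFK,LV}; see \cite{GSTY} for recent progress on sampling polytopes. Far less is known without randomness. For convex bodies given by an oracle, deterministic polynomial time cannot beat a factor of $(cn/\log n)^{n/2}$ \cite{BF}, and the $(1+\eps)^n$ approximation of \cite{DV} takes exponential time. An efficient algorithm must therefore use the form of \eqref{eq:model}.

The closest result we know is by Barvinok and Rudelson \cite{BR}. From the analytic center of a polytope with $q$ facets in $\R^n$, they estimate its volume within $\gamma^{q-n}$, for a fixed constant $\gamma>1$. We improve on this whenever $q-n$ is at least a constant fraction of $n$. Their bound remains the better one if $q-n=o(n)$. Small relative error has been attained for special polytopes built from bounded degree graphs \cite{GS,BeR}.

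Our substitute for random numbers is due to Kane \cite{Kane11,Kane14}. A {\em rule of degree $p$} is a finitely supported distribution on $\R^N$ whose moments up to order $p$ agree with those of $N(0,I)$. One can construct such a rule with at most $(N+1)^p$ nodes (Section~\ref{sec:details}). Let $\mathcal{C}(N,p,L)$ be the law of
\[
 L^{-1/2}(v_1+\dots+v_L),
\]
where the $v_l$ are independent draws from this rule. It is again a rule of degree $p$. Its expectations $\hE$ are sums of at most $(N+1)^{pL}$ terms.

\section{Inference to Prescribed Accuracy}\label{sec:main}

From here on, $\eps$ is smaller than a universal constant, and all constants hidden in $O(\cdot)$ are universal. We begin with a rough Gaussian fit $N(\mu,C^2)$. For $C\succ0$ and $\sigma_i=\|Cb_i\|$, let
\[
 \Phi(\mu,C)=\tfrac12\sum\nolimits_i\left[V_i(b_i^T\mu+\sigma_i)+V_i(b_i^T\mu-\sigma_i)\right]-\log\det C .
\]
This is the Gaussian variational criterion of \cite{CB} with two-point quadrature. For hard constraints, its minimizer is John's ellipsoid. As in EP, $C^{-2}$ has the form $B^T(\diag\pi)B$ at the minimum.

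\begin{lemma}\label{lem:std}
In $\poly(q,\log\Gamma)$ operations, we can find a substitution $u=\mu+Cx$ which brings $U$, up to a known constant, into the form $\sum_iV_i(b_i^Tx)$ with new convex $V_i$ and unit vectors $b_i$, such that for some $c_i\ge0$,
\begin{equation}\label{eq:std}
\begin{gathered}
 \tfrac12I\preceq\sum\nolimits_ic_ib_ib_i^T\preceq2I,\qquad V_i(s)\ge\tfrac12c_i(|s|-1)_+,\\
 V_i(s)\le3c_i\quad\text{for }|s|\le1 .
\end{gathered}
\end{equation}
\end{lemma}

We work with this {\em standard form}, and use $U$ and $Z$ for it as well. Note that $\sum_ic_i\le2n$. Next, we clip slopes and smooth. Let $\Lambda=q^2/\eps^5$ and $\eta=\eps/(2\log(q\Lambda))$, and let $\tau$ have the logistic density $\rho(t)=1/(4\cosh^2(t/2))$. Define
\begin{gather*}
 \bar V_i(s)=\min_e\{V_i(s+e)+\Lambda|e|\},\qquad W_i(s)=\E\,\bar V_i(s+\eta\tau),\\
 W(x)=\sum\nolimits_iW_i(b_i^Tx),\qquad G(a)=-\log\E\,e^{-W(a+g/\eps)},\quad g\sim N(0,I).
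\end{gather*}

\begin{lemma}\label{lem:smooth}
The $W_i$ are nonnegative and convex, with $|W_i'|\le\Lambda$, $W_i''\le\Lambda/\eta$ and $|W_i^{(r+2)}|\le r!\,(4/\eta)^rW_i''$ for $r\ge1$. The function $G$ is convex, its minimizers have norm $O(n^2/\eps^2)$, and $\min G=O(n\log(n/\eps))$. Moreover,
\[
 \log Z=\tfrac n2\log(2\pi/\eps^2)-\min_aG(a)+O(\eps n).
\]
\end{lemma}

In other words, we may impose a broad Gaussian prior, provided that we optimize over its center.

We can now state the relaxation. Put
\[
 K=\lceil n(q\Lambda/\eta)^2\eps^{-5}\rceil,\qquad h=1/(K\eps^2),\qquad D=\lceil\eps^{-8}\rceil ,
\]
and let $g=(g_1,\dots,g_K)$, $g_k\in\R^n$, have law $\mathcal{C}(nK,4D,2^{12D})$. The global approximation is the random vector
\begin{equation}\label{eq:x}
 x=a_0+\sum\nolimits_{k=1}^K\left(a_k(g_1,\dots,g_{k-1})+\sqrt h\,g_k\right),
\end{equation}
where $a_0\in\R^n$ and the $a_k$ are polynomial maps of degree at most $D$. Each potential has its own variable $s_i$, an arbitrary function on the nodes of the rule, which plays the role of the tilted marginal. We minimize
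\begin{equation}\label{eq:obj}
 \phi=\sum\nolimits_i\hE\,W_i(s_i)+\frac1{2h}\sum\nolimits_{k=1}^K\hE\|a_k\|^2
\end{equation}
over all $a_k$ and $s_i$, subject to the consistency conditions
\begin{equation}\label{eq:cons}
 \hE\,s_i=\hE\,b_i^Tx,\qquad \hE|s_i-b_i^Tx|\le2\eps^3,\qquad \widehat{\mathrm{Var}}[b_i^Tx]\le4/\eps^2 .
\end{equation}
This is a convex program. Its criterion discretizes the Bou\'e--Dupuis representation of $G$ \cite{BD}. A degree independent of $n$ suffices because the optimal $x$ is a Lipschitz function of $g$, a discrete form of the contraction found in \cite{MS}.

The first constraint is essential. We have to allow $s_i$ to deviate from $b_i^Tx$, and a deviation at a steep potential could be exploited to lower $\phi$ considerably. Deviations of mean zero gain no more than their entropy, since the partition function is log-concave under shifts of the potentials.

\begin{algorithm}[ht]
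\begin{algorithmic}
\STATE Minimize $\Phi$ and bring the model into standard form.
\STATE Construct the rule $\mathcal{C}(nK,4D,2^{12D})$.
\STATE Minimize \eqref{eq:obj} subject to \eqref{eq:cons}, to accuracy $\eps$.
\STATE Set $\log\hat Z=\frac n2\log(2\pi/\eps^2)-\phi$ and $\hat x=\hE\,x/(1+\eps)$.
\STATE Undo the substitution, and return $\hat Z$ and $\hat u=\mu+C\hat x$.
\end{algorithmic}
\caption{\label{alg:main} Convex expectation consistent inference.}
\end{algorithm}

\begin{theo}\label{th:ptas}
For every $\eps>0$, there is a constant $c(\eps)$ and a deterministic algorithm which, for any model \eqref{eq:model} satisfying \eqref{eq:scale}, uses $(2q)^{c(\eps)}+\poly(q,\log\Gamma)$ operations and returns $\hat Z$, $\hat u$ with
\[
 |\log\hat Z-\log Z|\le\eps q,\qquad \inf_{\theta\in\R^n}\log\E_P\,e^{\theta^T(u-\hat u)}\ge-\eps q .
\]
In particular, $\|\hat u-\E_Pu\|^2\le2\eps q/\alpha$ if $U$ is $\alpha$-strongly convex.
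\end{theo}

\subsection{High Accuracy}\label{sec:high}

For smooth potentials under a Gaussian prior, we can make the total error small, rather than the error per potential.

\begin{theo}\label{th:high}
Let $U(x)=\frac12\|x\|^2+\sum_{i=1}^qV_i(b_i^Tx)$ with $\|b_i\|\le1$ and smooth convex $V_i$. Suppose that there are $\beta,\kappa\ge1$ and $\nu_i\ge0$ with $\sum_i\nu_ib_ib_i^T\preceq\frac12I$, such that
\begin{equation}\label{eq:reg}
 |V_i'(0)|\le\beta,\qquad V_i''+\nu_i\le\beta,\qquad |V_i^{(r+2)}|\le r!\,\kappa^r(V_i''+\nu_i)\quad(r\ge1).
\end{equation}
Let $\delta\in(0,1)$ and $\Delta=2nq\beta\kappa/\delta$. Given $\beta$ and $\kappa$, a deterministic algorithm computes $\log\int e^{-U}$ and all entries of the posterior mean and covariance to within $\delta$, using $\exp(O(\kappa^2\log^5\Delta))$ operations.
\end{theo}

The algorithm runs the Langevin recursion
\begin{equation}\label{eq:euler}
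 x_0=0,\qquad x_{t+1}=x_t-h\nabla U(x_t)+\sqrt{2h}\,g_t\quad(t<T)
\end{equation}
once for every node $g$ of a rule $\mathcal{C}(nT,p,L)$, and averages the results. Cubature on Wiener space \cite{LyV} branches at each time step. Here, one rule serves the whole path, so the cost depends on $T$ only through the dimension $nT$. The condition number of $U$, which may be as large as $1+q\beta$, enters only through $\log\Delta$.

The main step of the proof shows that $x_T$ is locally close to a polynomial in $g$. An ordinary Taylor expansion does not achieve this, since second order terms with a common sign can add up to order $\sqrt q$ in one direction. We therefore separate means from fluctuations, moving all means into the base path and expanding only centered terms.

By Lemma~\ref{lem:smooth}, Theorem~\ref{th:high} applies to $G$. This removes $q$ from the error bound of Theorem~\ref{th:ptas}.

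\begin{theo}\label{th:all}
For any model \eqref{eq:model} satisfying \eqref{eq:scale}, a deterministic algorithm computes $\log Z$ to within $\eps n$ in $\exp(O(\eps^{-4}\log^7(q/\eps)))+\poly(q,\log\Gamma)$ operations.
\end{theo}

\subsection{Computational Details}\label{sec:details}

We count arithmetic operations on real numbers. As is usual for EP, univariate computations are primitives: elementary functions, Gauss--Hermite nodes, and values and first derivatives of $V_i$ and $W_i$.

A rule of degree $p$ is built one coordinate at a time, as in \cite{KM}. We take the product of the current rule with a univariate Gauss--Hermite rule. While there are more nodes than monomials of degree at most $p$, we find a linear dependence among their moment vectors and move the weights along it until one of them vanishes. This takes $(N+1)^{O(p)}$ operations in total.

Convex programs are solved by the ellipsoid method \cite{GLS}. Its cost is polynomial in the dimension and in the logarithms of the inner and outer radii, the Lipschitz constant and the accuracy. For \eqref{eq:obj}, we use as variables $a_0$, the orthonormal Hermite coefficients of the $a_k$, and the values of $s_i-b_i^Tx$ multiplied by the node weights. We restrict the first two groups to a ball of radius $(q/\eps)^{O(1)}$, which contains the nearly optimal point constructed in the Appendix. For each $i$, the third group ranges over an $\ell_1$ ball within a hyperplane. The origin is then an interior point, and all radii and Lipschitz constants are polynomially bounded. This gives $c(\eps)=2^{O(\eps^{-8})}$.

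\section{Examples}\label{sec:ex}

\subsection{Image Reconstruction}

The deblurring and MRI models of \cite{SN} have Laplace potentials on wavelet coefficients and finite differences, so $q=O(n)$. Replacing each $|s|$ by a sufficiently fine Huber function changes $U$ by at most $\eps$, and gives \eqref{eq:scale} with $\log\Gamma$ polynomial in the input size. Theorem~\ref{th:ptas} then yields the log evidence to within $\eps$ per pixel in polynomial time, for every design, noise level and observation. For denoising, where $X=I$, it also yields the posterior mean with squared error $\eps\sigma^2$ per pixel.

\subsection{Gaussian Process Models}

Let $s\sim N(0,\Sigma)$ in $\R^n$ with $\Sigma_{ii}\le\chi$, $\chi\ge1$, and consider logistic classification with arbitrary labels. Write $s_i=\sqrt\chi\,b_i^Tx$ with $x\sim N(0,I)$. The second derivative of the logistic loss is $\rho$, so by \eqref{eq:rho} below, \eqref{eq:reg} holds with $\nu_i=0$, $\beta=\chi$ and $\kappa=4\sqrt\chi$. The evidence is obtained to relative error $\delta$ in $\exp(O(\chi\log^5(2n\chi/\delta)))$ operations, whatever the spectrum of $\Sigma$.

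If $I\preceq\Sigma\preceq\chi I$, we can treat arbitrary log-concave $t_i$, such as the indicators which define Gaussian box probabilities \cite{CHL}. Write $s=(\Sigma-I)^{1/2}x+w$ with independent standard Gaussians $x,w$, and set $F_i(r)=-\log\E\,t_i(r+w_i)$. Then $0\le F_i''\le1$, and
\[
 F_i(r+z)-F_i(r)=z^2/2-\log\E\,e^{zw'},
\]
where the law of $w'$ depends on $r$ and is $1$-strongly log-concave. Since $w'-\E w'$ is subgaussian, $|\E\,e^{z(w'-\E w')}-1|\le\frac12$ on a complex disc of universal radius. Cauchy's estimates give $|F_i^{(j+2)}|\le j!\,O(1)^j$. Thus $V_i(r)=F_i(\sqrt\chi\,r)$ satisfies \eqref{eq:reg} with $\nu_i=\frac12$, $\kappa=O(\chi^{3/2})$ and $\beta=1+\chi+\max_i|V_i'(0)|$.

\subsection{Volumes of Polytopes}

Let $\mathcal{K}=\{u:b_i^Tu\le1,\ i\le q\}$ lie between the centered balls of radii $1/R$ and $R$. We drop the redundant rows with $\|b_i\|<1/R$ and set $V_i(s)=\frac12(n/\eps)^2(s-1)_+^2$. Then \eqref{eq:scale} holds with $\Gamma=\poly(nR/\eps)$. Keeping only the largest term of $U$ gives
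\[
 1\le Z/\vol\mathcal{K}\le\E(1+\eps r/n)^n\le\E\,e^{\eps r}=e^{O(\eps)},
\]
where $\Pr(r>t)=e^{-t^2/2}$ for $t\ge0$. For fixed $\eps$, we obtain $\vol\mathcal{K}$ within $(1+\eps)^n$ in polynomial time if $q=O(n)$, and in quasi-polynomial time for all $q$. If $q$ and $\log R$ are polynomial in $n$, the choice $\eps=n^{-1/5}$ in Theorem~\ref{th:all} makes both the approximation factor and the running time $\exp(n^{4/5+o(1)})$.

\section{Discussion}\label{sec:disc}

We showed that for log-concave linear models, deterministic inference in polynomial time has no positive lower limit on its error per potential. The architecture of EP, a global approximation tied to local ones by consistency conditions, is sufficient once the Gaussian is replaced by a polynomial image of a Gaussian. The resulting problem is convex. A Gaussian fit is still used, but only to choose coordinates, and it has to satisfy \eqref{eq:std} only up to constant factors.

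Several problems remain open. Our exponents are very large, and it would be valuable to reach error $\eps q$ at the cost of $f(\eps)$ Gaussian covariance computations. We do not know whether Theorem~\ref{th:all} holds with polynomial running time. Finally, we have not obtained small relative error for general hard constraints. By Section~\ref{sec:ex}, this would derandomize volume computation for polytopes.

\subsection*{Appendix}

We use the following standard facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{Prekopa}. A real variable with log-concave density has $\|s\|_2=O(\|s\|_1)$ \cite{Borell}.
\item If $F$ is finite and convex, then $\E F\le F(0)+\E\,x^T\nabla F=F(0)+n$ under the density proportional to $e^{-F}$.
\item If $P$ is $\alpha$-strongly log-concave, then $\log\E_P\,e^{\theta^T(x-\E_Px)}\le\|\theta\|^2/(2\alpha)$, and $\mathrm{KL}(Q\|P)\le\E_Q\|\nabla\log(dQ/dP)\|^2/(2\alpha)$ \cite{BGL}.
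\item Under $N(0,I)$, let $f=\sum_jf_j$ be the Hermite expansion. Then $\E\|\nabla f\|^2=\sum_jj\,\E f_j^2$. If $f$ has degree $D$, then $\|f\|_4\le3^{D/2}\|f\|_2$ \cite{BGL}. For $r\ge2$ \cite{Pisier},
\begin{equation}\label{eq:pisier}
 \|f-\E f\|_r\le\tfrac\pi2\sqrt r\,\big\|\,\|\nabla f\|\,\big\|_r .
\end{equation}
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
Each bracket in $\Phi$ is convex in $(\mu,\sigma_i)$ and nondecreasing in $\sigma_i\ge0$, so $\Phi$ is convex. For $\|x\|\le1$, the same monotonicity gives
\[
 \Phi\ge\tfrac12[U(\mu+Cx)+U(\mu-Cx)]-\log\det C .
\]
By \eqref{eq:scale}, sublevel sets are compact, and a minimizer exists.

At any $(\mu,C)$, put $\hat b_i=Cb_i/\sigma_i$ and $\hat V_i(s)=V_i(b_i^T\mu+\sigma_is)$. Define $c_i\ge0$ and $d_i$ by $\hat V_i'(\pm1)=d_i\pm c_i$, and let $J=\sum_ic_i\hat b_i\hat b_i^T$, $d=\sum_id_i\hat b_i$. Then
\[
 \nabla_\mu\Phi=C^{-1}d,\qquad \nabla_{C^2}\Phi=\tfrac12C^{-1}(J-I)C^{-1}.
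\]
Suppose that $\|d\|\le\frac14$ and $\frac12I\preceq J\preceq2I$. Subtract from $\hat V_i$ the linear function with slope $d_i-c_i\hat b_i^TJ^{-1}d$. As functions of $x$, the subtracted terms sum to zero. Since $\|J^{-1}d\|\le\frac12$, the new slopes at $\pm1$ lie in $\pm[c_i/2,3c_i/2]$. Adding a constant which makes the value at $0$ equal to $3c_i/2$, we obtain \eqref{eq:std}.

It remains to find such a point. At a minimizer, $d=0$ and $J=I$. As $c_i\le\Gamma\sigma_i^2$, we have $C^{-2}=\sum_ic_i\sigma_i^{-2}b_ib_i^T\preceq q\Gamma^3I$. Also, \eqref{eq:std} gives $U(\mu+Cx)\le\min U+3n$ for $\|x\|\le1$, so that $\|\mu\|,\|C\|\le\Gamma(\Gamma+3n)$. We run the ellipsoid method over $\|\mu\|\le R$, $R^{-1}I\preceq C\preceq RI$, with $R=\poly(q\Gamma)$. On a neighbourhood of this set of width $1/(2R)$, the gradient of $\Phi$ is $\poly(q\Gamma)$-Lipschitz. A value within $1/\poly(q\Gamma)$ of the minimum therefore makes $d$ and $J-I$ as small as required.
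\end{proof}

By convexity, \eqref{eq:std} implies that a small shift can be paid for by a dilation:
\begin{equation}\label{eq:dil}
 V_i\Big(\frac{s+e}{1+\eps}\Big)\le V_i(s)+3\eps c_i\qquad(|e|\le\eps).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
$\bar V_i$ is the largest $\Lambda$-Lipschitz minorant of $V_i$, and it is convex. Since $c_i\le2$, Jensen's inequality gives $W_i\ge\bar V_i\ge\frac12c_i(|s|-1)_+$. For real $t$ and complex $|z|\le1$, we have $|\rho(t+z)|\le e\cos^{-2}(1/2)\rho(t)\le4\rho(t)$. By Cauchy's estimates,
\begin{equation}\label{eq:rho}
 |\rho^{(r)}|\le r!\,4^r\rho .
\end{equation}
Now $W_i''$ is the convolution of $\eta^{-1}\rho(\cdot/\eta)$ with the positive measure $\bar V_i''$, which has mass at most $2\Lambda$. The derivative bounds follow.

Let $Z_W=\int e^{-W}$. Clipping $\eta\tau$ to $[-\eps/2,\eps/2]$ changes $W_i$ by at most $2\Lambda\eta e^{-\eps/(2\eta)}\le\eps/q$. Hence \eqref{eq:dil} gives
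\begin{equation}\label{eq:WU}
 W(x/(1+\eps))\le U(x)+7\eps n ,
\end{equation}
and $\log Z_W\ge\log Z-O(\eps n)$. Conversely, let $\bar U=\sum_i\bar V_i(b_i^Tx)\le W$. Under the density proportional to $e^{-\bar U}$, we have $\E\bar U\le7n$, so $\bar U\le7n/\eps$ with probability at least $1-\eps$. On this event, the minimizers $e_i$ defining $\bar V_i(b_i^Tx)$ satisfy $|e_i|\le7n/(\eps\Lambda)\le\eps$. By \eqref{eq:dil}, $U(x/(1+\eps))\le\bar U(x)+6\eps n$ there. Thus $\log Z_W\le\log Z+O(\eps n)$.

Next, let $\E_W$ refer to the density $e^{-W}/Z_W$, and put $S=\E_W\,xx^T$. By \eqref{eq:WU}, $W\le7n$ on the ball of radius $\frac12$. So $\E_WW\le8n$, and $\sum_ic_i\E_W|b_i^Tx|=O(n)$. Therefore,
\[
 \tr S^{1/2}\le2\sum\nolimits_ic_ib_i^TS^{1/2}b_i\le2\sum\nolimits_ic_i\big(\E_W(b_i^Tx)^2\big)^{1/2}=O(n).
\]
We have $e^{-G(a)}=(\eps^2/2\pi)^{n/2}Z_W\,r(a)$, where $r(a)=\E_W\,e^{-\eps^2\|x-a\|^2/2}\le1$. Averaging over $a\sim N(0,S)$ and applying Jensen's inequality in $x$,
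\[
 \log\sup_ar(a)\ge-\tfrac12\log\det(I+\eps^2S)-\tfrac12\tr\big[\eps^2S(I+\eps^2S)^{-1}\big]\ge-\eps\tr S^{1/2},
\]
because $t/(1+t)\le\log(1+t)\le\sqrt t$. This proves the formula for $\log Z$.

$G$ is convex by \cite{Prekopa}. The bound on $W$ near the origin gives $G(0)=O(n\log(n/\eps))$. Finally, $|b_i^Tx|\ge(b_i^Tx)^2/\|x\|$ implies $W(x)\ge\|x\|/4-n$. So $G(a)\ge\|a\|/4-O(n/\eps^2)$, which bounds the minimizers.
\end{proof}

We now show that the local variables can be moved between $N(0,I)$ and the rule used in \eqref{eq:obj}. The first half of the argument is an invariance principle in the manner of \cite{MOO}.

\begin{lemma}\label{lem:transfer}
Let $f(g)$ be a polynomial of degree at most $D$ and variance at most $4/\eps^2$. Under either of the two laws of $g$, let $s(g)$ have the same mean as $f$. Then under the other law, with expectation $\E'$, there is $s'(g)$ such that
\[
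 \E's'=\E'f,\qquad \E'|s'-f|\le\E|s-f|+\eps^3,
\]
and $\E'\psi(s')\le\E\psi(s)$ for all convex $\psi$.
\end{lemma}

\begin{proof}
First let $f$ have variance $1$. Write $g=L^{-1/2}\sum_lv_l$ with $L=2^{12D}$, and exchange the laws of the $v_l$ one at a time. Let $\bar f$ be the average of $f$ over $v_l$, and $R=f-\bar f$. Both $\bar f$ and the average of $R^2$ over $v_l$ are the same under the two laws. Also, $\E R^4$ equals its Gaussian value at every stage. In the Gaussian case, $\E R^2\le\E\|\nabla f\|^2/L\le D/L$. Hence $\E|R|^3\le(3^DD/L)^{3/2}$ at every stage. Expanding $\psi(\bar f+R)$ to second order, we see that $\E\psi(f)$ changes by at most $\|\psi'''\|_\infty(3^DD)^{3/2}L^{-1/2}$ in total.

Gaussian smoothing at scale $t$ changes a $1$-Lipschitz $\psi$ by at most $t$ and gives $\|\psi'''\|_\infty=O(t^{-2})$. Optimizing $t$, the two laws of $f$ have Wasserstein-$1$ distance $O((3^DD)^{1/2}L^{-1/6})=O(2^{-D})$. For variance up to $4/\eps^2$, the distance is $O(2^{-D}/\eps)\le\eps^3$.

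Couple the two copies of $g$ so that this distance is attained, and let $s'$ be the conditional expectation of $s$ given the second copy. Since $\E f=\E'f$, all claims follow from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ptas}]
We prove error bounds $O(\eps q)$ for Algorithm~\ref{alg:main}, and then rescale $\eps$. The running time was established in Section~\ref{sec:details}.

{\em A good feasible point.} Let $M=q\Lambda/\eta$. For convex $F$ with $M$-Lipschitz gradient and $g\sim N(0,I_n)$, define
\[
 \mathcal{S}F(x)=-\log\E\,e^{-F(x+\sqrt hg)},\qquad
 \mathcal{T}F(x)=\min_a\Big\{\frac{\|a\|^2}{2h}+\E\,F(x+a+\sqrt hg)\Big\}.
\]
The operator $\mathcal{T}$ preserves this class of functions, which contains $W$. At the optimal $a$, let $Q=N(x+a,hI)$, so that $a/h=-\E_Q\nabla F$. The difference $\mathcal{T}F(x)-\mathcal{S}F(x)$ is the relative entropy of $Q$ with respect to the density proportional to $e^{-F(z)-\|z-x\|^2/(2h)}$. As in \cite{LMY}, the logarithmic Sobolev inequality bounds it by
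\[
 \tfrac h2\,\E_Q\|\nabla F-\E_Q\nabla F\|^2\le\tfrac12nM^2h^2 .
\]
The operator $\mathcal{S}$ is monotone and commutes with adding constants, and $\mathcal{S}^KW=G$. By induction, $\mathcal{T}^KW\le G+\frac12KnM^2h^2\le G+\eps$.

Start at a minimizer $a_0$ of $G$, and at each step use the minimizing $a$ from the corresponding application of $\mathcal{T}$. With Gaussian $g$, this defines a vector $x^*$ of the form \eqref{eq:x}, with maps $a_k^*$ which need not be polynomial, and
\[
 \E\,W(x^*)+\frac1{2h}\sum\nolimits_k\E\|a_k^*\|^2\le\min G+\eps .
\]
Each step applies a proximal map, which is nonexpansive, and then adds $\sqrt hg_k$. So $x^*$ is Lipschitz in $g$ with constant $\sqrt{Kh}=1/\eps$.

Let $a_k$ be the Hermite truncation of $a_k^*$ at degree $D$. It depends on $g_1,\dots,g_{k-1}$ only, and $\E\|a_k\|^2\le\E\|a_k^*\|^2$. The corresponding $x$ is the truncation of $x^*$. Hence $b_i^Tx$ has the same mean as $b_i^Tx^*$ and variance at most $\eps^{-2}$, and
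\[
 \E(b_i^Tx^*-b_i^Tx)^2\le1/(\eps^2D)\le\eps^6 .
\]
Apply Lemma~\ref{lem:transfer} with $f=b_i^Tx$ and $s=b_i^Tx^*$ for each $i$. This gives a feasible point of value at most $\min G+\eps$. The algorithm therefore attains $\phi\le\min G+2\eps$, and Lemma~\ref{lem:smooth} yields
\begin{equation}\label{eq:upper}
 \log\hat Z\ge\log Z-O(\eps n),\qquad \phi/\Lambda\le\eps^3 .
\end{equation}

{\em The computed point gives a lower bound.} Let $g$ be Gaussian from now on, and let $x$ be defined by the computed $a_k$. Given the past, the $k$th increment in \eqref{eq:x} has law $N(a_k,hI)$. By the chain rule, the relative entropy of $x$ with respect to $N(a_0,\eps^{-2}I)$ is at most $\mathcal{E}=\sum_k\E\|a_k\|^2/(2h)$. So the differential entropy of $x$ satisfies
\begin{equation}\label{eq:ent}
 \Ent[x]\ge\tfrac n2\log(2\pi/\eps^2)-\mathcal{E}.
\end{equation}
By Lemma~\ref{lem:transfer}, there are $s_i(g)$ with $\E s_i=\E b_i^Tx$, $\E|s_i-b_i^Tx|\le3\eps^3$ and $\sum_i\E W_i(s_i)\le\phi-\mathcal{E}$. Choose $s_i'$ such that
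\[
 V_i(s_i')+\Lambda|s_i'-s_i|=\bar V_i(s_i)\le W_i(s_i).
\]
By \eqref{eq:upper}, $\E|s_i'-s_i|\le\eps^3$. So $e_i=s_i'-b_i^Tx$ has $|\E e_i|\le\eps^3$ and $\E|e_i|\le4\eps^3$.

Round $e_i-\E e_i$ at random to one of its two neighbours in $\frac\eps2\mathbb{Z}$, without bias, and call the result $\hat e_i$. Then
\[
 \E\hat e_i=0,\qquad |\hat e_i-e_i|\le\eps,\qquad \E|2\hat e_i/\eps|\le10\eps^2 .
\]
Comparing with the law proportional to $\eps^{|j|}$ on the integers, the discrete entropy of $\hat e_i$ is at most $\log\frac{1+\eps}{1-\eps}+10\eps^2\log\frac1\eps=O(\eps)$. Put $x'=x/(1+\eps)$ and $e'=\hat e/(1+\eps)$. Using \eqref{eq:dil} for the second bound, we obtain
\begin{equation}\label{eq:round}
\begin{gathered}
 \Ent[x'|e']\ge\Ent[x]-O(\eps q),\\
 \sum\nolimits_i\E\,V_i(b_i^Tx'+e_i')\le\phi-\mathcal{E}+6\eps n .
\end{gathered}
\end{equation}

Now consider
\[
 Z_\theta(e)=\int\exp\Big(\theta^Tz-\sum\nolimits_iV_i(b_i^Tz+e_i)\Big)\,dz ,
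\]
which is positive and log-concave in $e\in\R^q$. Suppose that $Z_\theta(0)<\infty$, so that $Z_\theta$ is finite everywhere. We use Jensen's inequality with $\E e'=0$, and then the Gibbs variational inequality for each value of $e'$:
\begin{align*}
 \log Z_\theta(0)&\ge\E\log Z_\theta(e')\\
 &\ge\Ent[x'|e']+\theta^T\E x'-\sum\nolimits_i\E\,V_i(b_i^Tx'+e_i')\\
 &\ge\log\hat Z+\theta^T\hat x-O(\eps q).
\end{align*}
The last line follows from \eqref{eq:ent} and \eqref{eq:round}. The conclusion holds trivially if $Z_\theta(0)=\infty$. Together with \eqref{eq:upper}, the case $\theta=0$ gives the first claim, and general $\theta$ gives the second. In the strongly convex case, insert $\theta=\alpha(\hat u-\E_Pu)$ into the second claim and use the subgaussian bound.
\end{proof}

We turn to Theorem~\ref{th:high}. In its setting, $I\preceq\nabla^2U\preceq MI$ with $M=1+q\beta$. We consider \eqref{eq:euler} with $h\le1/M$. Call a function $\psi$ {\em regular} if $|\psi^{(r)}|\le\beta\,r!\,\kappa^r$ for all $r\ge1$. By \eqref{eq:reg}, each $V_i'$ is regular.

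\begin{lemma}\label{lem:local}
Let $k\ge\log(q(T+1))$ be an integer, $p=2k(k+1)$ and $0<\lambda\le1/(120\kappa\sqrt p)$. Drive \eqref{eq:euler} by $g=g^0+\lambda v$, where $g^0\in\R^{nT}$ is arbitrary. If $\psi$ is regular, then $\E\,\psi(b_i^Tx_T)$ changes by at most $4q\beta^2\kappa\,2^{-k}$ when $v\sim N(0,I)$ is replaced by a rule of degree $p$.
\end{lemma}

\begin{proof}
{\em A centered expansion.} We construct a deterministic path $\bar x_t$ and, for $1\le j\le k$, polynomial maps $\xi_t^j(v)$ of degree at most $j$ and mean zero. All of them vanish at $t=0$. Given their values at time $t$, put $\bar s_{ti}=b_i^T\bar x_t$, $\zeta_{ti}^j=b_i^T\xi_t^j$ and $H_t=\nabla^2U(\bar x_t)$. For a smooth function $\varphi$, let
\[
 [\varphi]_{ti}^j=\sum_{r\ge1}\frac{\varphi^{(r)}(\bar s_{ti})}{r!}\sum_{j_1+\dots+j_r=j}\zeta_{ti}^{j_1}\cdots\zeta_{ti}^{j_r},
\]
where all $j_l$ lie in $\{1,\dots,k\}$. Let $\omega_{ti}^j$ be the part of $[V_i']_{ti}^j$ with $r\ge2$. Define
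\begin{align*}
 \xi_{t+1}^1&=(I-hH_t)\xi_t^1+\sqrt{2h}\,\lambda v_t,\\
 \xi_{t+1}^j&=(I-hH_t)\xi_t^j-hB^T(\omega_t^j-\E\omega_t^j)\qquad(j\ge2),\\
 \bar x_{t+1}&=\bar x_t-h\nabla U(\bar x_t)-hB^T\sum\nolimits_{j=2}^k\E\omega_t^j+\sqrt{2h}\,g_t^0 .
\end{align*}
These objects are the same under both laws of $v$. Put $\tilde x_t=\bar x_t+\sum_j\xi_t^j$ and
\[
 R_{ti}[\varphi]=\varphi(b_i^T\tilde x_t)-\varphi(\bar s_{ti})-\sum\nolimits_{j=1}^k[\varphi]_{ti}^j .
\]
Adding the recursions gives
\begin{equation}\label{eq:res}
 \tilde x_{t+1}=\tilde x_t-h\nabla U(\tilde x_t)+\sqrt{2h}\,g_t+h\sum\nolimits_iR_{ti}[V_i']\,b_i .
\end{equation}

{\em An energy estimate.} Let $D_t=\diag(V_i''(\bar s_{ti})+\nu_i)$ and $J=I-\sum_i\nu_ib_ib_i^T\succeq\frac12I$. Stack $J^{1/2}$ on top of $D_t^{1/2}B$ to form $C_t$. Then $C_t^TC_t=H_t$ and $h\|C_t\|^2\le1$. If $z_0=0$ and $z_{t+1}=(I-hH_t)z_t+hC_t^Tf_t$, then
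\begin{align*}
 \|z_{t+1}\|^2&\le\|z_t\|^2-2h(C_tz_t)^T(C_tz_t-f_t)+h\|C_tz_t-f_t\|^2\\
 &=\|z_t\|^2-h\|C_tz_t\|^2+h\|f_t\|^2 .
\end{align*}
Summing over $t$,
\begin{equation}\label{eq:energy}
 \|z\|_*^2:=\max\Big\{\max_{t\le T}\|z_t\|^2,\ h\sum_{t<T}\|C_tz_t\|^2\Big\}\le h\sum_{t<T}\|f_t\|^2 .
\end{equation}
Let $\partial_w$ be the derivative with respect to $v$ in direction $w$, and define
\[
 A_j(v)=\sup_{\|w\|=1}\|\partial_w\xi^j\|_*,\qquad M_j(v)=\max_{t,i}|\zeta_{ti}^j| .
\]
For $z=\partial_w\xi^1$, we can take $f_t=(\sqrt{2/h}\,\lambda J^{-1/2}w_t,\,0)$. So $A_1\le2\lambda$. For $j\ge2$, condition \eqref{eq:reg} gives
\[
 |\partial_w\omega_{ti}^j|\le(D_t)_{ii}\sum_{r\ge2}\kappa^{r-1}\sum_{j_1+\dots+j_r=j}M_{j_1}\cdots M_{j_{r-1}}|\partial_w\zeta_{ti}^{j_r}| .
\]
We apply \eqref{eq:energy} with $f_t=(0,\,-D_t^{-1/2}\partial_w\omega_t^j)$, reading $0/0$ as $0$. By the triangle inequality,
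\begin{equation}\label{eq:rec}
 A_j\le\sum_{r\ge2}\kappa^{r-1}\sum_{j_1+\dots+j_r=j}M_{j_1}\cdots M_{j_{r-1}}A_{j_r}.
\end{equation}

{\em Moments.} Let $v$ be Gaussian, and put $\gamma_j=5\kappa\sqrt p\,\|A_j\|_{p/j}$. Each $\zeta_{ti}^j$ has mean zero and gradient of norm at most $A_j$. By \eqref{eq:pisier},
\[
 \kappa\|M_j\|_{p/j}\le\kappa\,(q(T+1))^{j/p}\,\tfrac\pi2\sqrt p\,\|A_j\|_{p/j}\le\gamma_j .
\]
H\"older's inequality turns \eqref{eq:rec} into $\gamma_j\le\sum_{r\ge2}\sum_{j_1+\dots+j_r=j}\gamma_{j_1}\cdots\gamma_{j_r}$, while $\gamma_1\le\frac1{12}$. The partial sums $Y_l=\sum_{j\le l}2^j\gamma_j$ thus obey $Y_l\le\frac16+\sum_{r\ge2}Y_{l-1}^r$. By induction, $Y_k\le\frac14$.

{\em Remainders.} For regular $\varphi$, Taylor's theorem at order $k$ gives
\[
 |R_{ti}[\varphi]|\le\beta\sum_{r=1}^{k+1}\kappa^r\sum_{j_1+\dots+j_r>k}|\zeta_{ti}^{j_1}\cdots\zeta_{ti}^{j_r}| .
\]
Each product has degree at most $k(k+1)=p/2$, so its $L^2$ norm is the same under both laws. By H\"older's inequality, this norm is at most $\kappa^{-r}\gamma_{j_1}\cdots\gamma_{j_r}$. Under either law, therefore,
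\[
 \|R_{ti}[\varphi]\|_2\le\beta\,2^{-k}\sum\nolimits_{r\ge1}Y_k^r\le\beta\,2^{-k}.
\]
The map $x\mapsto x-h\nabla U(x)$ is $(1-h)$-Lipschitz. So by \eqref{eq:res}, $x_T-\tilde x_T$ has $L^2$ norm at most $q\beta2^{-k}$. Under either law, $\E\psi(b_i^Tx_T)$ is then within $(q\beta^2\kappa+\beta)2^{-k}$ of the common value $\psi(\bar s_{Ti})+\sum_j\E[\psi]_{Ti}^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
We first compute $\E_P\,\psi(b^Tx)$ for regular $\psi$ and $\|b\|\le1$. Adding a zero potential, we may assume that $b$ is one of the $b_i$. By \cite[Theorem~1]{Dal}, for Gaussian $g$ and $h\le1/M$, the Wasserstein-$2$ distance between the law of $x_T$ and the posterior $P$ is at most
\[
 (1-h)^T(\E_P\|x\|^2)^{1/2}+2M\sqrt{hn}.
\]
The mode has norm at most $q\beta$, and $P$ is $1$-strongly log-concave, so $\E_P\|x\|^4\le\Delta^{O(1)}$. Thus $1/h$ and $T$ of size $\Delta^{O(1)}$ make the bias at most $\delta/2$.

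Take $p=2k(k+1)$ and $L=\lceil(120\kappa)^2p\rceil$. Write $g=L^{-1/2}\sum_lv_l$ and replace the $v_l$ one at a time, applying Lemma~\ref{lem:local} conditionally on the others. Passing to $\mathcal{C}(nT,p,L)$ changes the expectation by at most $4Lq\beta^2\kappa2^{-k}$, which is below $\delta/2$ for some $k=O(\log\Delta)$. The number of nodes is at most $(nT+1)^{pL}=\exp(O(\kappa^2\log^5\Delta))$.

Next, let $\varphi(s)$ be one of $s$, $s^2$ and $V_i(s)-V_i(0)$. By \eqref{eq:reg}, $\varphi$ extends analytically to $|\mathrm{Im}\,z|\le1/(2\kappa)$, where $|\varphi(z)|\le\beta(|z|+|z|^2)$. Put $\psi(s)=\varphi(s)e^{-s^2/R^2}$. For $R=\Delta^{O(1)}$, the fourth moment bound makes $\E_P|\psi-\varphi|$ smaller than any fixed power of $1/\Delta$. By Cauchy's estimates, $\psi$ is regular once we replace $\kappa$ by $2\kappa$ and $\beta$ by $O(\beta R^2)$. This preserves \eqref{eq:reg} and the form of the running time. We obtain means and second moments along any direction, and covariances by polarization.

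Finally, let $\E_\theta$ refer to the potentials $\theta V_i$ for $\theta\in[0,1]$. These satisfy \eqref{eq:reg} as well, and
\[
 \log\int e^{-U}=\tfrac n2\log2\pi-\int_0^1\sum\nolimits_i\E_\theta V_i(b_i^Tx)\,d\theta .
\]
The integrand is nonincreasing in $\theta$ and varies by at most $\Delta^{O(1)}$. A Riemann sum with $\Delta^{O(1)}$ terms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Bring the model into standard form. By Lemma~\ref{lem:smooth}, for every $a$, the potentials $s\mapsto W_i(b_i^Ta+s/\eps)$ satisfy \eqref{eq:reg} with
\[
 \nu_i=0,\qquad \beta=(q/\eps)^{O(1)},\qquad \kappa=4/(\eta\eps)=O(\eps^{-2}\log(q/\eps)).
\]
The log partition function of this model is $\frac n2\log2\pi-G(a)$, and its posterior mean is $-\nabla G(a)/\eps$. For any $\delta=(q/\eps)^{-O(1)}$, Theorem~\ref{th:high} gives $G(a)$ and $\nabla G(a)$ to within $\delta$ in the stated time.

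The convex function $G$ is $q\Lambda$-Lipschitz and is minimized in a ball of radius $R=O(n^2/\eps^2)$. After $l$ projected gradient steps of size $R/(q\Lambda\sqrt l)$ with these inexact gradients, the average iterate is optimal up to $O(Rq\Lambda/\sqrt l+R\delta)$. So $(q/\eps)^{O(1)}$ steps determine $\min G$ to within $\eps$. Lemma~\ref{lem:smooth} and a rescaling of $\eps$ give the result.
\end{proof}

\end{document}
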